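# How Strong Must an Instrument Be? Counting the Unknown Functions in a Triangular Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Han (2012) studies the additive nonparametric triangular model when the reduced form has size $a=n^{-\delta}$, motivated by the conjecture that flexible models need stronger instruments. We prove a form of this conjecture for one endogenous regressor, one instrument, and no covariates.

Suppose the control regression is a known smooth composition of $J$ unknown univariate functions, whose arguments have nonzero slope along the line where the regressor equals the reduced-form error. Then every estimator of these functions has worst-case error at least of order $\min\{1,1/(a^{J-1}\sqrt n)\}$, even if finitely many continuous functionals of them are revealed. Uniform consistency therefore requires $\delta<1/(2J-2)$. With bounded outcomes, a regular design, enough smoothness, and a transversality condition, this bound plus the univariate nonparametric rate is the minimax rate over a local class.

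For smooth compact models, we also characterize when a target identified at finite order can be estimated consistently. The threshold is $\delta=1/2$ in Han's model. It is $\delta=1/4$ in the binary response version with unknown, smooth, increasing structural, control and link functions, for which we find the minimax rate on interior sets.

*Keywords:* Triangular models, weak instruments, control functions, minimax lower bounds, binary response.
*JEL Classification Numbers:* C14, C25, C36.

# 1 Introduction

In a linear model with one instrument, the structural slope can be estimated consistently when the concentration parameter diverges (Staiger and Stock (1997)). For a reduced form of size $a=n^{-\delta}$, this means $\delta<1/2$. Han (2012), later published as Han (2020), brings this localization to the nonparametric triangular model of Newey, Powell and Vella (1999). The consistency conditions of the 2012 paper allow at best $\delta<1/4$ (its footnote 19), and its conclusion proposes extensions to limited dependent variables. This leaves open how far the range of $\delta$ can be enlarged, and whether flexibility really does call for a stronger instrument.

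Related work points to the linear threshold. Jiang, Fan and Fan (2010) obtain the rate $1/(a\sqrt n)$ for an additive regression whose observed regressors differ by order $a$, when $na^4$ is bounded. Han, Lane and Sokullu (2026) find the threshold $\delta=1/2$ in nonparametric IV models whose eigenvalues share a localization factor. Frazier, Renault, Zhang and Zhao (2021) treat weak instruments in discrete choice with a parametric index and a known link. The exponent $1/4$ appears in Antoine and Renault (2009), but there it governs normal approximations rather than consistency. Horowitz (2001) and Horowitz and Mammen (2007) estimate additive models with unknown links under a fixed joint distribution of the regressors.

This paper shows that the linear threshold is lost once the model has more than two unknown functions. A weak instrument confines the regressor $x$ and the reduced-form error $v$ to a strip of width $a$ around the diagonal $x=v$. The $k$th derivative of the regression function across the strip is observed with noise of order $1/(a^k\sqrt n)$. Each such derivative supplies one equation along the diagonal, and $J$ unknown functions should need $J$ equations.

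We make this count rigorous for scalar $x$ and $z$ without covariates. There are three contributions.

First, we prove the lower bound $\min\{1,1/(a^{J-1}\sqrt n)\}$ for every smooth composition of $J$ unknown univariate functions whose arguments have nonzero slope along the diagonal. The functions may be nested and may enter nonlinearly. The concentration parameter must then grow faster than $n^{(J-2)/(J-1)}$.

Second, we construct a minimum distance estimator that uses neither the reduced form nor its size. In smooth compact models, it shows that a target identified at order $\kappa$ is uniformly consistently estimable if and only if $na^{2\kappa}\to\infty$. With bounded outcomes and enough smoothness, it attains the minimax rate over a local class in every transversal composition model. The exponent $J-1$ is thus sharp for each $J$.

Third, we find the minimax rate on interior sets in a binary response model with three unknown increasing functions. The range $\delta<1/4$ can be doubled in Han's additive model, but here it cannot be enlarged. If any one of the three functions is known, $\delta<1/2$ suffices again.

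Several ideas are borrowed. Counting the functions in a superposition goes back to work on Hilbert's thirteenth problem (Ostrowski (1920)). Newey and Stouli (2018) count unknown coefficient functions against the support points of a discrete instrument. Lemma 3.3 adapts the inversion algorithm of nonlinear control (Hirschorn (1979)), and the upper bounds use Abel's (1823) method of eliminating functions by differentiation. The estimator has the plug-in property of Bickel and Ritov (2003), and its nearest-neighbor weights resemble those of Lewbel and Schennach (2007).

Section 2 gives the model, and Sections 3 and 4 prove the lower bound. Sections 5 and 6 present the estimator and its rates. Section 7 treats binary response, and Section 8 concludes. The remaining proofs are in the Appendix.

# 2 Model

We consider

$$E[y|x,z]=m(x,v),\qquad x=\Pi(z)+v,\qquad E[v|z]=0, \tag{2.1}$$

with $x$ and $z$ scalar. Under the usual control function assumptions, $m(x,v)$ is the mean outcome of units with error $v$ when the regressor is set to $x$. Averaging it over $v$ gives the average structural function of Blundell and Powell (2004).

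Let $\mathcal Z=[0,1]$, $\mathcal V=[-1,1]$ and $\mathcal S=[-3,3]^2$. We write $\|\cdot\|$ for the Lebesgue $L^2$ norm, and $\|\cdot\|_{s,\infty}$ for the largest essential supremum of the weak derivatives of orders $0,\dots,s$. Fix an integer $s\ge3$ and a constant $B\ge2$, and put $\rho_n=n^{-s/(2s+1)}$. Constants $c,C>0$ never depend on $n$ or on the strength of the instrument.

**Assumption A** *The observations $(y_i,x_i,z_i)$, $i\le n$, are i.i.d., and $\mathrm{var}(y|x,z)\le B^2$.*

**Assumption B** *The support of $(z,v)$ is $\mathcal Z\times\mathcal V$, and its density there lies in $[1/B,B]$.*

**Assumption C** *$m=m_\theta$ for some $\theta$ in a known compact metric space $\Theta$. The map $\theta\mapsto m_\theta$ is continuous into $C(\mathcal S)$, with $\sup_\theta\|m_\theta\|_{s,\infty}<\infty$ and $|m_\theta|\le B/2$.*

As in Han (2012), the density need not be smooth. By interpolation, $\theta\mapsto m_\theta$ is also continuous into $C^{s-1}(\mathcal S)$.

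A *composition model* with $J\ge2$ unknown functions $f=(f_1,\dots,f_J)$ is defined recursively by

$$u_j=U_j(x,v,t_1,\dots,t_{j-1}),\qquad t_j=f_j(u_j),\qquad m_f=M(x,v,t_1,\dots,t_J), \tag{2.2}$$

where $U_1,\dots,U_J$ and $M$ are known real-valued $C^\infty$ functions.

**Example 2.1 (Additive model)** Han's model is $m=g(x)+\lambda(v)$, with $J=2$.

**Example 2.2 (Binary response)** Let $y=1\{g(x)+\lambda(v)\ge\eta\}$, where $\eta$ is independent of $(z,v)$ and has unknown distribution function $F$. Then $m=F(g(x)+\lambda(v))$ and $J=3$. Allowing $\eta$ an unknown scale $e^{\sigma(v)}$ gives $J=4$.

**Example 2.3 (Random coefficients)** The outcome equation of Florens, Heckman, Meghir and Vytlacil (2008) gives $m=g(x)+\sum_{j=0}^{J-2}x^j\lambda_j(v)$.

# 3 Identification

## 3.1 Order of Identification

A *target* is a continuous map $\tau$ from $\Theta$ to a metric space. Two parameters *agree to order $k$* if all partial derivatives of $m_\theta-m_{\theta'}$ of order at most $k$ vanish on the diagonal $\{(r,r):r\in\mathcal V\}$. It is enough to check the derivatives in $x$ alone, or in $v$ alone.

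**Definition 3.1 (Order)** *The order $\kappa$ of $\tau$ is the least $k\le s-1$ such that agreement to order $k$ implies $\tau(\theta)=\tau(\theta')$. If there is no such $k$, then $\kappa=\infty$.*

Let the functions in Examples 2.1 and 2.3 range over $\|\cdot\|_{s,\infty}$-balls on $[-3,3]$. In Example 2.1, the target $g-g(0)$ on $\mathcal V$ has order one, because $\partial_xm(r,r)=g'(r)$.

In Example 2.3 with $s\ge J$, the target $m$ on $\mathcal V^2$ has order $J-1$. Agreement to that order determines $g^{(J-1)}$ on $\mathcal V$. The difference of the two regressions is then a polynomial in $x$ of degree at most $J-2$ with a zero of higher multiplicity at $x=v$, so it vanishes. Lower orders do not suffice, since $(x-v)^{J-1}$ has the form of the model.

## 3.2 Counting Unknown Functions

Consider model (2.2) and a reference value $f^0$ with components in $C^\infty(\mathbb R)$. Write $u_j^0(x,v)$ for the arguments at $f^0$.

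**Assumption ID1** *For each $j$, the derivative of $r\mapsto u_j^0(r,r)$ has no zero on $\mathcal V$.*

For $0<\ell\le1$, define the local class

$$\Theta_\ell=\left\{f:\ \|f_j-f_j^0\|_{s,\infty}\le\ell,\ \ f_j(t)=f_j^0(t)\text{ if }|t-u_j^0(0,0)|\ge\ell,\ \ j\le J\right\}.$$

It is compact in the uniform metric. A lower bound on $\Theta_\ell$ holds on every larger class. We put $\|f-\tilde f\|=\sum_j\|f_j-\tilde f_j\|$.

**Theorem 3.2** *Suppose Assumption ID1 holds and $s\ge J$. Fix $\ell$ and a continuous map $N$ from $\Theta_\ell$ to a Euclidean space. There are $c,C,\varepsilon_0>0$ such that, for each $0<\varepsilon\le\varepsilon_0$, some $f,\tilde f\in\Theta_\ell$ satisfy*

$$N(f)=N(\tilde f),\qquad \|f-\tilde f\|\ge c\varepsilon,\qquad |m_f-m_{\tilde f}|\le C\varepsilon|x-v|^{J-1}\ \text{ on }[-2,2]\times\mathcal V.$$

*In particular, any target that together with $N$ determines $f$ has order at least $J-1$.*

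The map $N$ can record locations, scales, or any other finite list of features. The ambiguity in the theorem is therefore not one of normalization.

The proof treats agreement along the diagonal as a control problem. Consider a system

$$\xi'=A(r,\xi,\gamma,\mathbf e)\qquad\text{with outputs}\qquad P_k(r,\xi,\gamma,\mathbf e),\quad k=1,\dots,p.$$

Here $\xi$ is the state, $\gamma$ is the control, and $\mathbf e$ collects a possibly empty vector signal $e$ and finitely many of its derivatives. The functions $A$ and $P_k$ are $C^\infty$ on a nonempty open set $O$. A *trajectory* is a smooth $(\xi,\gamma,e)$ on a compact interval that solves the equation and stays in $O$.

**Lemma 3.3** *If $\dim\gamma>p$, there are a trajectory $(\xi,\gamma,e)$ on a nondegenerate interval $I_*$ and an index $i$ with the following property. Let $\mathcal B\subset C_c^\infty(\mathrm{int}\,I_*)$ be any finite-dimensional space. For all small $b\in\mathcal B$, there is a trajectory $(\xi_b,\gamma_b,e)$ with the same initial state, the same outputs, and $\gamma_{b,i}=\gamma_i+b$. The map $b\mapsto\xi_b$ is Lipschitz in the uniform norm.*

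The lemma needs no rank condition. Its proof is in the Appendix.

**Proof of Theorem 3.2:** We parametrize $f$ by its diagonal values $\psi_j(r)=t_j(r,r)$. Put

$$\bar u_j(r)=U_j(r,r,\psi_1(r),\dots,\psi_{j-1}(r)).$$

Where $\bar u_j'\ne0$, we have

$$f_j^{(k)}(\bar u_j(r))=\Big(\frac1{\bar u_j'}\frac d{dr}\Big)^k\psi_j(r). \tag{3.1}$$

By the chain rule, $\partial_x^km_f(r,r)$ is therefore a smooth function of $(r,\psi,\dots,\psi^{(k)})$. Take these functions, for $k=0,\dots,J-2$, as outputs. Take the state $\xi=(\psi,\dots,\psi^{(s)})$ and the control $\gamma=\psi^{(s+1)}$. There are $J$ controls and $J-1$ outputs.

Let $\psi^0$ correspond to $f^0$. Fix a smooth cutoff equal to one near zero and supported in a short interval in $(-1,1)$, on which $|u_j^0(r,r)-u_j^0(0,0)|<\ell$ for all $j$. Apply Lemma 3.3 with $O$ a small neighborhood of $(0,\psi^0(0),\dots,(\psi^0)^{(s+1)}(0))$, so that the cutoff equals one near $I_*$. This gives functions $\psi_b$ on $I_*$.

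Extend $\psi_b-\psi^0$ past each endpoint of $I_*$ by its Taylor polynomial of degree $s$, and multiply by the cutoff. If $O$ is small enough, $\psi_b$ is as close to $\psi^0$ in $C^s(\mathcal V)$ as we wish. By ID1, each $\bar u_{b,j}$ is then a diffeomorphism from $\mathcal V$ onto the range of $u_j^0(r,r)$. Set $f_{b,j}=\psi_{b,j}\circ\bar u_{b,j}^{-1}$ on that range and $f_{b,j}=f_j^0$ elsewhere. Since

$$f_{b,j}-f_j^0=(\psi_{b,j}-f_j^0\circ\bar u_{b,j})\circ\bar u_{b,j}^{-1},$$

we have $f_b\in\Theta_\ell$ for small $O$. By (3.1), $b\mapsto f_b$ is Lipschitz in $C^{s-1}$. Hence so is $b\mapsto m_{f_b}$.

Map $b$ to the pair consisting of $N(f_b)$ and the state $\xi_b$ at the right endpoint of $I_*$. Choose $\dim\mathcal B$ larger than the dimension of this pair. The Borsuk–Ulam theorem says that a continuous map from a sphere in $\mathbb R^d$ to $\mathbb R^{d'}$, with $d'<d$, takes the same value at some two antipodal points. Thus, for each small $\varepsilon$, there is $b$ with $\|b\|=\varepsilon$ at which the pairs for $b$ and $-b$ coincide. Take $f=f_b$ and $\tilde f=f_{-b}$.

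The two states coincide at both ends of $I_*$, so $\psi_b=\psi_{-b}$ off $I_*$. On $I_*$, the outputs coincide. Hence $f$ and $\tilde f$ agree to order $J-2$. Taylor's theorem in $x$ and the Lipschitz property give the bound on $|m_f-m_{\tilde f}|$.

Finally, $(\psi_{b,i}-\psi_{-b,i})^{(s+1)}=2b$ on $I_*$. Integrating by parts against $b$, and using the equivalence of norms on $\mathcal B$, gives

$$2\varepsilon^2\le C\varepsilon\|\psi_{b,i}-\psi_{-b,i}\|.$$

The recursion (2.2) and a change of variables give, for each $j$,

$$\|\psi_{b,j}-\psi_{-b,j}\|\le C\|f_j-\tilde f_j\|+C\sum_{k<j}\|\psi_{b,k}-\psi_{-b,k}\|.$$

Therefore $\|f-\tilde f\|\ge c\varepsilon$. $\square$

# 4 Weak Identification

We use a uniform version of Han's localization and local rank condition, with his centering constant set to zero.

**Assumption L (Localization)** *$\Pi=a\pi$, where $0<a\le1/B$, $\|\pi\|_{s,\infty}\le B$, and $\sup_{\mathcal Z}|\pi'|\ge1/B$.*

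The concentration parameter $n\,\mathrm{var}(\Pi(z))/\mathrm{var}(v)$ is then of order $na^2$. The *minimax risk* of $\tau$ is $\inf_{\hat\tau}\sup E\,\mathrm{dist}(\hat\tau,\tau(\theta))$. The supremum runs over all laws that satisfy the stated assumptions with the given $a$.

For lower bounds, take $\Pi(z)=az$, $(z,v)$ uniform, and $y\in\{-B,B\}$. The Kullback–Leibler divergence between the samples under $\theta$ and $\theta'$ is at most $CnE(m_\theta-m_{\theta'})^2$. Suppose $|m_\theta-m_{\theta'}|\le C_0|x-v|^k$ on $[-2,2]\times\mathcal V$. The two-point inequality (Tsybakov (2009, Theorem 2.2)) shows that every estimator has risk at least

$$\tfrac18\,\mathrm{dist}(\tau(\theta),\tau(\theta'))\exp(-CC_0^2\,na^{2k}) \tag{4.1}$$

at one of the two parameters. The same holds for $y\in\{0,1\}$ if both means are bounded away from zero and one.

**Theorem 4.1** *Suppose Assumptions A–C, L and ID1 hold with $\Theta=\Theta_\ell$ and $s\ge J$. For all $n$ and $a$, the minimax $L^2$ risk for $f$ is at least*

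$$c\min\left\{1,\frac1{a^{J-1}\sqrt n}\right\}.$$

*This remains true if $|y|\le B$ and the estimator is given $\Pi$, the law of $(z,v)$, and $N(f)$ for a fixed map $N$ as in Theorem 3.2.*

**Proof:** Apply (4.1) to the pair in Theorem 3.2 with $\varepsilon=\varepsilon_0\min\{1,1/(a^{J-1}\sqrt n)\}$. $\square$

For instance, the heteroskedastic version of Example 2.2 satisfies ID1 at $g(x)=x$, $\lambda(v)=v$ and $\sigma=0$. Its four functions cannot be estimated uniformly consistently when $\delta\ge1/6$.

# 5 Estimation

A weak instrument magnifies the error in smooth averages of the regression function. We therefore require a fit whose averages are accurate to order $n^{-1/2}$.

Fix $\mathcal X_0=[-x_0,x_0]$ with $0<x_0<1$, and let $R=\mathcal X_0\times\mathcal Z$. For a function $\varphi$ on $R$, let $[\varphi]$ be the $L^2(R)$ norm of its primitive $\int_{-x_0}^x\int_0^z\varphi$. We regard functions of $z$ as functions on $R$.

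A candidate consists of $\tilde\theta\in\Theta$ and $\tilde\Pi$ with $\|\tilde\Pi\|_{s,\infty}\le1$. It implies the regression

$$\tilde q(x,z)=m_{\tilde\theta}(x,x-\tilde\Pi(z)).$$

We use three preliminary estimators:

- $\check q(x,z)$ is the outcome of the observation whose $(x_i,z_i)$ is nearest to $(x,z)$.
- $\check\Pi(z)$ is the regressor of the observation whose $z_i$ is nearest to $z$.
- $\Pi^{LS}$ is the least squares fit of $x$ on $z$ over a minimal uniform $\rho_n$-net of the candidates $\tilde\Pi$.

Choose $(\hat\theta,\hat\Pi)$ from a countable dense set of candidates so as to come within one of the infimum of

$$\sqrt n\,[\tilde q-\check q]+\sqrt n\,[\tilde\Pi-\check\Pi]+\rho_n^{-1}\|\tilde\Pi-\Pi^{LS}\|. \tag{5.1}$$

There is also a *refined* estimator. It applies when $|y|\le B$ and the model is a composition of functions whose $\|\cdot\|_{s,\infty}$ norms on bounded sets are uniformly bounded. It adds $\rho_n^{-1}\|\tilde q-q^{LS}\|_{L^2(R)}$ to (5.1), where $q^{LS}$ is the least squares fit of $y$ over a minimal uniform $\rho_n$-net of the candidates $\tilde q$ on $[-2,2]\times\mathcal Z$. Neither estimator uses $a$.

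To describe their accuracy, we rescale the strip. By Assumption L, $|\pi'|\ge1/(2B)$ on an interval $\mathcal Z_0$ of length $1/(2B^2)$. Let $W=\pi(\mathcal Z_0)$, an interval in $[-B,B]$ of length at least $1/(4B^3)$. Put $w=(x-v)/a$. Below, $\iint$ without a subscript means integration over $\mathcal X_0\times W$ against $dx\,dw$.

For a function $D(x,v)$, define

$$\|D\|_a^2=\iint D^2,\qquad |D|_a=\sup_\varphi\Big|\iint D\varphi\Big|,\qquad \|D\|_{(k)}=\|D\|_a+a^{-k}|D|_a.$$

The supremum is over $\varphi(x,w)$ compactly supported in the interior of the rectangle, with weak mixed derivative satisfying $\|\varphi_{12}\|\le1$. Integrating $\varphi_{12}$ shows that $\|\varphi\|_\infty+\|\varphi_1\|+\|\varphi_2\|\le C$. Consequently,

$$\|\Gamma D\|_{(k)}\le C\|\Gamma\|_{2,\infty}\|D\|_{(k)}. \tag{5.2}$$

**Lemma 5.1** *Suppose Assumptions A–C and L hold and $Ba\le1-x_0$. Let $\Delta=m_{\hat\theta}-m_\theta$. Then $E|\Delta|_a\le Cn^{-1/2}$. The refined estimator also satisfies $E\|\Delta\|_a\le C\rho_n$.*

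# 6 Rate of Convergence

We first determine when consistent estimation is possible.

**Theorem 6.1 (Consistency)** *Suppose Assumptions A–C and L hold, $a=a_n\to0$, and $\tau$ has order $\kappa\le s-1$. The minimax risk of $\tau$ tends to zero if and only if $na^{2\kappa}\to\infty$.*

For rates, we use a condition under which the unknown functions can be separated.

**Assumption ID2 (Transversality)** *At $f^0$ and $(x,v)=(0,0)$, the gradients of $u_1,\dots,u_J$ are pairwise linearly independent. At the same point, the derivative of $m$ with respect to each $t_j$, including its effect through $t_{j+1},\dots,t_J$, is nonzero.*

**Theorem 6.2** *Suppose Assumptions A–C, L, ID1 and ID2 hold with $\Theta=\Theta_\ell$, $|y|\le B$ and $s\ge2J$. For each sufficiently small $\ell$ there is $a_0>0$ such that, uniformly in $n$ and $a\le a_0$, the minimax $L^2$ risk for $f$ is of exact order*

$$\min\left\{1,\ n^{-s/(2s+1)}+\frac1{a^{J-1}\sqrt n}\right\}.$$

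*The refined estimator attains this order.*

Both proofs are in the Appendix.

**Remarks:** 1. With $a=n^{-\delta}$, a target of order $1\le\kappa\le s-1$ is uniformly consistently estimable exactly when $\delta<1/(2\kappa)$. The threshold is $1/2$ in Example 2.1 and $1/(2J-2)$ in Example 2.3. Further smoothness does not move either threshold.

2. Assumptions ID1 and ID2 can be met for every $J$. One example is $m=\sum_jf_j(\alpha_jx+(1-\alpha_j)v)$ with known distinct $\alpha_j$. They also hold in the three-function version of Example 2.2 when $F'$, $g'$ and $\lambda'$ are positive.

3. In Han's Theorem 6.3, the weak instrument factor multiplies the nonparametric rate. In Theorem 6.2, the two costs add, and estimating the reduced form does not change their order.

4. The class $\Theta_\ell$ fixes the functions outside short intervals. The next section removes this restriction in a leading case.

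# 7 Application: Binary Response

Fix $K\ge11$. Let $\mathcal D$ consist of the functions $\phi$ on $\mathbb R$ with $|\phi(0)|\le K$, $\phi'\ge1/K$ and $\|\phi'\|_{s-1,\infty}\le K$. This set is compact under locally uniform convergence. We consider all laws with $y\in\{0,1\}$ and

$$\Pr[y=1|x,z]=F(g(x)+\lambda(v)),\qquad F,g,\lambda\in\mathcal D. \tag{7.1}$$

Here $F$ is a probability on the support of the index, and its values elsewhere are only a smooth extension. The bound $|m_\theta|\le B/2$ in Assumption C served to construct outcomes in Section 4 and is not needed here.

Let $I\subset(-1,1)$ be a nondegenerate compact interval. Let $g^*$ be $g$ centered and scaled to unit norm in $L^2(I)$.

**Theorem 7.1** *Suppose (7.1) and Assumptions A, B and L hold.*

*(a) There is $a_0>0$ such that, uniformly in $n$ and $a\le a_0$, the minimax risks for $g^*$ in $L^2(I)$ and for $m$ in $L^2(I\times I)$ are both of exact order*

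$$\min\left\{1,\ n^{-s/(2s+1)}+\frac1{a^2\sqrt n}\right\}.$$

*(b) If any one of $F$, $g$ and $\lambda$ is known, the minimax risk for $m$ in $C(\mathcal V^2)$ tends to zero whenever $a\to0$ and $na^2\to\infty$.*

The proof is in the Appendix. Its lower bound rests on an explicit construction. For two parameter values, write

$$h=g+\lambda,\qquad u=g(x)+\lambda(v),\qquad T=\tilde F^{-1}\circ F,\qquad H=T(u)-\tilde g(x)-\tilde\lambda(v).$$

Then

$$H=\tilde F^{-1}(m)-\tilde F^{-1}(\tilde m),\qquad \partial_x\partial_vH=T''(u)g'(x)\lambda'(v). \tag{7.2}$$

Given $(F,g,\lambda)$ and any other link $\tilde F$, choose

$$\tilde g'=T'(h)g',\qquad \tilde g(0)=g(0),\qquad \tilde\lambda=T\circ h-\tilde g. \tag{7.3}$$

Then $\tilde\lambda'=T'(h)\lambda'$, and both $H$ and its gradient vanish on the diagonal. Hence

$$H(x,v)=-\int_v^x\int_v^{r}T''(g(r)+\lambda(t))\,g'(r)\lambda'(t)\,dt\,dr. \tag{7.4}$$

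This has a practical implication. Every nonparametric probit of this form has a logit counterpart whose response probabilities differ from it by $O(a^2)$ on the support of the data. When $\delta>1/4$, no test between the two has asymptotic power above its size. Their counterfactual probabilities nevertheless differ, because $T$ is not affine on any interval. By contrast, the marginal effect $\partial_xm(r,r)$ has order one and remains estimable for all $\delta<1/2$.

# 8 Conclusions

In smooth triangular models satisfying ID1, each additional unknown function raises the lower bound by one power of $1/a$. The additive model shares the consistency threshold of linear IV, while the binary response model (7.1) needs a concentration parameter of larger order than $\sqrt n$. No fixed cutoff for first-stage strength can serve both.

The analysis excludes covariates, which may help to reveal a link function by shifting the index. The estimators establish what is statistically attainable, and we do not provide an efficient algorithm for them.

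# 9 Appendix

## 9.1 Proof of Lemma 3.3 (Section 3.2)

We use induction on $p$. If $p=0$, pick a point of $O$, a polynomial signal with the corresponding derivatives, and a constant control. Solve the equation on a short interval. Adding a small $b$ to $\gamma_1$ gives the required family, by smooth dependence of solutions on parameters.

Let $p\ge1$ and put $P^{[0]}=P_p$. As long as $\partial_\gamma P^{[k]}\equiv0$, define

$$P^{[k+1]}=\partial_rP^{[k]}+\partial_\xi P^{[k]}\cdot A+\sum_l\partial_{e^{(l)}}P^{[k]}\cdot e^{(l+1)}.$$

New derivatives of $e$ are added to $O$ as unrestricted coordinates. Along any trajectory, $P^{[k+1]}$ is the derivative of $P^{[k]}$. There are two cases.

*Case 1: some $P^{[k]}$ has a nonzero derivative in a control, say $\gamma_1$, at some point.* Restrict $O$ to a small box around that point. By the inverse function theorem, $\tilde e=P^{[k]}$ can replace $\gamma_1$ as a coordinate. Regard $\tilde e$ as an additional signal and drop the output $P_p$. The new system has one fewer control and one fewer output, so the induction hypothesis applies.

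Its trajectories are trajectories of the old system. Those with the same signals and initial state have the same $k$th derivative of $P_p$ and the same initial values of $P^{[0]},\dots,P^{[k-1]}$. They therefore have the same output $P_p$.

*Case 2: $\partial_\gamma P^{[k]}\equiv0$ for all $k$.* Let $k\le\dim\xi$ be the largest integer such that $\partial_\xi(P^{[0]},\dots,P^{[k-1]})$ has rank $k$ somewhere, allowing $k=0$. Near such a point, $\partial_\xi P^{[k]}$ lies in the span of these gradients. After shrinking $O$, we thus have

$$P^{[k]}=G(r,\mathbf e,P^{[0]},\dots,P^{[k-1]})$$

for a smooth $G$. By uniqueness for this differential equation, trajectories with the same signal and initial state have the same output $P_p$. Drop that output and apply the induction hypothesis. $\square$

## 9.2 Proof of Lemma 5.1 (Section 5)

Let $q(x,z)=E[y|x,z]$, which extends to a Lipschitz function on $[-2,2]\times\mathcal Z$. The density of $(x,z)$ is at least $1/B$ on $R$. Hence the distance from $p\in R$ to its nearest design point exceeds $t$ with probability at most $e^{-cnt^2}$. The conditional bias of $\check q(p)$ therefore has second moment at most $C/n$.

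If $p$ and $p'$ share a nearest design point, one of their two distances is at least $|p-p'|/2$. So, for any rectangle $R_1\subset R$,

$$E\,\mathrm{var}\Big(\int_{R_1}\check q\ \Big|\ \text{design}\Big)\le B^2\int_R\int_R2e^{-cn|p-p'|^2/4}\,dp\,dp'\le\frac Cn.$$

Thus $E[\check q-q]^2\le C/n$. The same argument in one dimension gives $E[\check\Pi-\Pi]^2\le C/n$.

We next use two standard facts. First, a $\|\cdot\|_{s,\infty}$-ball on a bounded interval has uniform $\epsilon$-entropy at most $C\epsilon^{-1/s}$ (Kolmogorov and Tikhomirov (1959)). Second, with a bounded response, least squares over a finite bounded class $\mathcal G$ has mean squared error at most twice the best in $\mathcal G$, plus $C(1+\log|\mathcal G|)/n$ (Györfi et al. (2002, Theorem 7.1)).

These give $E\|\Pi^{LS}-\Pi\|^2\le C\rho_n^2$. In the refined case, $\tilde q$ is Lipschitz in $(\tilde f,\tilde\Pi)$ in the uniform norm, so also $E\|q^{LS}-q\|_{L^2(R)}^2\le C\rho_n^2$.

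The criterion at the true parameter thus has bounded second moment. Let $\hat q$ be the fitted regression. By the triangle inequality,

$$E[\hat q-q]^2+E[\hat\Pi-\Pi]^2\le C/n,\qquad E\|\hat\Pi-\Pi\|^2\le C\rho_n^2.$$

In the refined case, also $E\|\hat q-q\|_{L^2(R)}^2\le C\rho_n^2$. Taylor's theorem gives

$$\Delta(x,x-\Pi(z))=(\hat q-q)+\partial_vm_{\hat\theta}(x,x-\Pi(z))\,(\hat\Pi-\Pi)+O\big((\hat\Pi-\Pi)^2\big). \tag{9.1}$$

The bound on $\|\Delta\|_a$ follows by the substitution $w=\pi(z)$ on $\mathcal Z_0$.

For $|\Delta|_a$, take an admissible $\varphi$. Set $\bar\varphi(x,z)=\varphi(x,\pi(z))|\pi'(z)|$ on $\mathcal X_0\times\mathcal Z_0$, and zero elsewhere. Both $\bar\varphi$ and $\bar\varphi\,\partial_vm_{\hat\theta}(x,x-\Pi(z))$ are bounded and compactly supported. Since $s\ge3$, their mixed derivatives are bounded in $L^2$. Integrate (9.1) against $\bar\varphi$, and integrate the first two terms by parts in both variables. This yields

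$$|\Delta|_a\le C\big([\hat q-q]+[\hat\Pi-\Pi]+\|\hat\Pi-\Pi\|^2\big).$$

Since $\rho_n^2\le n^{-1/2}$, the lemma follows. $\square$

## 9.3 Key Lemma for the Rates (Sections 6 and 7)

From here on, $\partial_x$ and $\partial_v$ are partial derivatives in the coordinates $(x,v)$. Thus $\partial_xw=1/a$, $\partial_vw=-1/a$, and $\partial_x+\partial_v$ differentiates at fixed $w$.

Fix $\omega\ge0$ in $C_c^\infty(\mathrm{int}\,W)$ with integral one. It can be chosen with bounds on its derivatives that do not depend on $\pi$. We write $H^k$ for the $L^2$ Sobolev space of order $k$.

**Lemma 9.1** *On the strip $\{|x|\le x_0,\ |x-v|\le Ba\}$, suppose that $\|u\|_{2,\infty}+\|A\|_{2,\infty}\le C$ and $|(\partial_x+\partial_v)u|\ge c$. Let $\chi\in H^k(\mathbb R)$ be such that $\chi(u)$ vanishes near the ends $x=\pm x_0$ of the strip. Then*

$$a^{-k}\Big|\iint D\,A\,\chi(u)\,\omega^{(k)}(w)\Big|\le C\|\chi\|_{H^k}\|D\|_{(k)}.$$

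**Proof:** For $k=0$, use the Cauchy–Schwarz inequality and change variables from $x$ to $u$. For $k\ge2$, the mixed derivative of $A\chi(u)\omega^{(k)}$ in $(x,w)$ has norm at most $C\|\chi\|_{H^2}$.

For $k=1$, write

$$\chi(u(x,x-aw))=\chi(u(x,x))-\int_0^{aw}\chi'(u(x,x-t))\,\partial_vu(x,x-t)\,dt.$$

The first term, multiplied by $A\omega'$, has mixed derivative of norm at most $C\|\chi\|_{H^1}$. It contributes at most $Ca^{-1}|D|_a\|\chi\|_{H^1}$. The second term has $L^2$ norm at most $Ca\|\chi'\|$, by Minkowski's inequality. It contributes at most $C\|D\|_a\|\chi'\|$. $\square$

## 9.4 Proofs of Consistency and Rate of Convergence (Section 6)

**Proof of Theorem 6.1:** Suppose $na^{2\kappa}$ is bounded along a subsequence. Then $\kappa\ge1$, and two parameters with different targets agree to order $\kappa-1$. Their regressions differ by at most $C|x-v|^\kappa$. By (4.1), the risk does not tend to zero.

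Conversely, suppose $na^{2\kappa}\to\infty$. Define

$$d_{x_0}(\theta,\theta')=\max_{j\le\kappa}\ \sup_\chi\Big|\int\partial_v^j(m_\theta-m_{\theta'})(x,x)\,\chi(x)\,dx\Big|,$$

where $\chi\in C_c^\infty(-x_0,x_0)$ and $\|\chi'\|\le1$. Choose $\omega_j\in C_c^\infty(\mathrm{int}\,W)$ with $\|\omega_j'\|\le C$ and $\int w^i\omega_j=1\{i=j\}$ for $i,j\le\kappa$. Suitable polynomial multiples of $\omega$ will do. Integrate

$$\Delta(x,x-aw)=\sum_{j\le\kappa}\frac{(-aw)^j}{j!}\partial_v^j\Delta(x,x)+O(a^{\kappa+1})$$

against $\chi(x)\omega_j(w)$. This gives

$$d_{x_0}(\hat\theta,\theta)\le C(a^{-\kappa}|\Delta|_a+a).$$

By Lemma 5.1, the expectation tends to zero uniformly, for each fixed $x_0$.

Fix $\epsilon>0$. The pairs whose targets are at least $\epsilon$ apart form a compact set. By Definition 3.1, it is covered by the open sets $\{d_{x_0}>0\}$, which increase with $x_0$. Some $d_{x_0}$ is therefore bounded away from zero on it. With that window, $\Pr[\mathrm{dist}(\tau(\hat\theta),\tau(\theta))\ge\epsilon]\to0$ uniformly. Since $\tau$ is bounded and $\epsilon$ is arbitrary, the minimax risk tends to zero. $\square$

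**Proof of Theorem 6.2:** *Lower bound.* By Theorem 4.1, it remains to prove the bound $c\rho_n$. We use the usual construction (Tsybakov (2009, Section 2.6)).

Perturb $f_J^0$ by $L\asymp n^{1/(2s+1)}$ disjoint signed bumps, of width of order $1/L$ and height $c_0L^{-s}$. The Varshamov–Gilbert bound gives $e^{cL}$ sign patterns whose mutual $L^2$ distances are of order $c_0\rho_n$. By ID1, $u_J$ has bounded density for small $a$, so the divergences are at most $Cc_0^2L$. Fano's inequality gives the claim for small $c_0$.

*Upper bound.* Take $x_0=1/2$, and let $d_j=\hat f_j-f_j$. Let $u_j$ be the arguments at the true $f$. The constants in this part do not depend on $\ell$, once $\ell$ and $a$ are small.

Let $M_j(x,v,t)$ be the output of (2.2) when $t_j$ is set to $t$, the earlier steps use $f$, and the later steps use $\hat f$. Telescoping gives the exact identity

$$\Delta=\sum_j\beta_j\,d_j(u_j),\qquad \beta_j=\int_0^1\partial_tM_j\big(x,v,f_j(u_j)+r\,d_j(u_j)\big)\,dr.$$

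Here $\|\beta_j\|_{s-1,\infty}\le C$.

Define the vector fields $X_i=(\partial_vu_i)\partial_x-(\partial_xu_i)\partial_v$, so that $X_iu_i=0$. Then

$$X_2\cdots X_J\Delta=A\,d_1^{(J-1)}(u_1)+\sum_j\sum_{k\le J-2}A_{jk}\,d_j^{(k)}(u_j), \tag{9.2}$$

where $A=\beta_1\prod_{i\ge2}X_iu_1$. For $j\ge2$, the term of order $J-1$ vanishes because it contains the factor $X_ju_j$. Since $s\ge2J$, we have $\|A_{jk}\|_{J,\infty}\le C$ and $\|A\|_{s-1,\infty}\le C$.

By ID2, $|A|\ge c$ on a fixed neighborhood of the origin. By ID1, each $\nu_j=(\partial_x+\partial_v)u_j$ satisfies $|\nu_j|\ge c$ on the strip.

Take the $(J-1)$-fold primitive of $d_1$ that vanishes to the left of its support. Multiply it by a rescaled cutoff equal to one within $\ell$ of $u_1^0(0,0)$ and zero beyond $2\ell$. Call the product $\zeta$. Then $\zeta^{(J-1)}=d_1$ on the support of $d_1$, and

$$\|\zeta^{(i)}\|\le C\ell^{J-1-i}\|d_1\|,\qquad i\le J-1. \tag{9.3}$$

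Integrate (9.2) against $\zeta(u_1)\omega(w)\nu_1/A$. This function is supported where $|x|\le C(\ell+a)$, so it is well defined. Changing variables from $x$ to $u_1$ shows that the leading term equals $\pm\|d_1\|^2$.

For each lower-order term, use

$$d_j^{(k)}(u_j)=\big(\nu_j^{-1}(\partial_x+\partial_v)\big)^k[d_j(u_j)]$$

and integrate by parts at fixed $w$. No derivative falls on $\omega$, and at most $J-2$ fall on $\zeta$. By (9.3), the term is at most $C\ell\|d_j\|\|d_1\|$ in absolute value.

On the left side, move all the $X_i$ onto the test function. The result is a sum of terms

$$a^{-k}\iint\Delta\,\tilde A_{ik}\,\zeta^{(i)}(u_1)\,\omega^{(k)}(w),\qquad i+k\le J-1,$$

with $\|\tilde A_{ik}\|_{2,\infty}\le C$ near the origin. Lemma 9.1 bounds each term by $C\|d_1\|\|\Delta\|_{(J-1)}$. Hence

$$\|d_1\|\le C\|\Delta\|_{(J-1)}+C\ell\sum_j\|d_j\|.$$

The same argument applies to each $d_j$. Summing, and taking $\ell$ small enough to absorb the last term, gives $\|\hat f-f\|\le C\|\Delta\|_{(J-1)}$. Lemma 5.1 and the boundedness of $\Theta_\ell$ finish the proof. $\square$

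## 9.5 Proof of Theorem 7.1 (Section 7)

**Lower bound in (a).** Start from $F(t)=1/2+t/10$, $g(x)=x$ and $\lambda(v)=v$. Take $T(t)=t+\varepsilon T_1(t)$, where $T_1\in C_c^\infty(\mathbb R)$ equals $t^2/2$ on $[-6,6]$. Put $\tilde F=F\circ T^{-1}$, and define $\tilde g$ and $\tilde\lambda$ by (7.3).

For small $\varepsilon$, all three functions lie in $\mathcal D$, and the response probabilities stay away from zero and one. By (7.2) and (7.4),

$$c\varepsilon(x-v)^2\le\tilde m-m\le C\varepsilon(x-v)^2\qquad\text{on }\mathcal S.$$

Also $\tilde g(x)=x+\varepsilon x^2$ on $I$. Both targets therefore move by at least $c\varepsilon$. Apply (4.1) with $\varepsilon$ a small multiple of $\min\{1,1/(a^2\sqrt n)\}$.

For the term $\rho_n$, apply the bump construction of Section 9.4 to $g$ on $I$, with bumps orthogonal to affine functions. All sign patterns then have the same centering and scale. The separation thus holds for $g^*$ as well as for $m$.

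**Upper bound in (a).** Choose compact intervals $I\subset I_1\subset I_2\subset\mathcal X_0$, each in the interior of the next. Let $(\tilde F,\tilde g,\tilde\lambda)$ be the refined estimator, and define $T$ and $H$ as in Section 7. By (7.2),

$$H=-\Gamma\Delta,\qquad \Gamma=\int_0^1(\tilde F^{-1})'(m+r\Delta)\,dr,\qquad \|\Gamma\|_{2,\infty}\le C.$$

Put $\epsilon=\|H\|_{(2)}$. By (5.2) and Lemma 5.1, $E\epsilon\le C(\rho_n+a^{-2}n^{-1/2})$. Both losses are bounded, so it suffices to bound them by $C\epsilon$.

*Step 1: the link.* Let $\alpha t+\beta$ be the projection of $T$ onto affine functions in $L^2(h(I_2))$, and let $S$ be the residual. Integrate $S$ twice from the left endpoint of $h(I_2)$ to obtain $\zeta$. By orthogonality, $\zeta$ and $\zeta'$ vanish at both endpoints. Extended by zero, $\zeta$ satisfies

$$\|\zeta\|_{H^2}\le C\|S\|,\qquad \int T''\zeta=\|S\|^2.$$

Let $x_w(t)$ solve $g(x)+\lambda(x-aw)=t$. Define

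$$\varrho(t)=\int\frac{g'(x)\lambda'(x-aw)}{g'(x)+\lambda'(x-aw)}\bigg|_{x=x_w(t)}\omega(w)\,dw.$$

Then $\varrho\ge c$ and $\|\varrho\|_{2,\infty}\le C$. Set $\chi=\zeta/\varrho$. For small $a$, $\chi(u)$ vanishes near the ends of the strip. By (7.2), a change of variables, and integration by parts,

$$\begin{aligned}\|S\|^2&=\iint(\partial_x\partial_vH)\,\chi(u)\,\omega\\&=\iint H\Big\{g'\lambda'\chi''(u)\,\omega+a^{-1}(\lambda'-g')\chi'(u)\,\omega'-a^{-2}\chi(u)\,\omega''\Big\}.\end{aligned}$$

Here $g'$ is evaluated at $x$ and $\lambda'$ at $v$. Lemma 9.1 gives $\|S\|\le C\epsilon$.

*Step 2: the structural function.* Put $p_1=\alpha g-\tilde g$ and $p_2=\alpha\lambda+\beta-\tilde\lambda$. Move a constant from $p_1$ to $p_2$ so that $p_1$ has mean zero on $I_1$. Whenever $u\in h(I_2)$,

$$H=S(u)+p_1(x)+p_2(v). \tag{9.4}$$

For small $a$, this covers the part of the strip with $x\in I_1$. Let $\zeta_1$ be the primitive of $p_1$ that vanishes at both ends of $I_1$, extended by zero. Differentiate (9.4) in $x$ and integrate against $\zeta_1(x)\omega(w)$:

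$$\|p_1\|_{L^2(I_1)}^2=\iint H\,(\zeta_1'\omega+a^{-1}\zeta_1\omega')+\iint S'(u)\,g'\zeta_1\omega.$$

Lemma 9.1 bounds the first integral by $C\epsilon\|\zeta_1\|_{H^1}$. In the second, use $S'(u)=(g'+\lambda')^{-1}(\partial_x+\partial_v)[S(u)]$ and integrate by parts at fixed $w$. This bounds it by $C\|S\|\|\zeta_1\|_{H^1}$. Hence $\|p_1\|_{L^2(I_1)}\le C\epsilon$.

*Step 3: the targets.* For small $a$, $v\in I$ and $w\in W$ imply $x\in I_1$. Equation (9.4) then gives $\|p_2\|_{L^2(I)}\le C\epsilon$.

Since $g$ and $\lambda$ are increasing, $u(I\times I)=h(I)$. Thus (9.4) holds on all of $I\times I$, and

$$\|\Delta\|_{L^2(I\times I)}\le K\|H\|_{L^2(I\times I)}\le C\epsilon.$$

After centering on $I$, $\tilde g$ is within $C\epsilon$ of $\alpha g$. The centered $g$ and $\tilde g$ have norms and inner product bounded below, because both slopes are at least $1/K$. If $\alpha>0$, normalizing gives $\|\tilde g^*-g^*\|\le C\epsilon$. If $\alpha\le0$, the inner product bound forces $\epsilon\ge c$, and the same inequality is immediate.

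**Part (b).** Suppose two parameters agree to order one. Then $H$ and its gradient vanish on the diagonal, so $\tilde g'=T'(h)g'$ and $\tilde\lambda'=T'(h)\lambda'$ on $\mathcal V$. If the parameters share any one of their three functions, then $T'=1$ on $h(\mathcal V)=u(\mathcal V^2)$. Hence $H$ is constant on $\mathcal V^2$, and so it is zero. The target has order at most one, and the sufficiency part of Theorem 6.1 applies. $\square$
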